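# UPPER AND LOWER COMPLEXITY ESTIMATES FOR SOME SINGULAR UNCONSTRAINED MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function $f$, not necessarily convex, have a Lipschitz gradient and satisfy $m\|x-x_*\|^\alpha\le\|\nabla f(x)\|\le M\|x-x_*\|^\alpha$, $\alpha>1$, on its initial level set. Continuous steepest descent locates $x_*$ with accuracy $\varepsilon$ in time of order $X=\varepsilon^{1-\alpha}$. Put $K=M/m$ and let $\varepsilon$ be small. We construct a method that needs at most $X\exp(-\sqrt{\ln X}/(40K))$ evaluations of $f$ and $\nabla f$ in any dimension, and that tolerates inherent and round-off errors polynomially small in $\varepsilon$. For $K\ge6000\alpha$ and dimension at least $X^4$, we prove that every method, even a randomized one, needs at least $X\exp(-1600\sqrt{\ln X}/K)$ evaluations in the worst case. For such $K$, the best dimension-free gain over steepest descent is thus determined up to an absolute constant in the exponent.

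**Key words.** Unconstrained minimization, singular problems, extrapolation, rate of convergence, total error, lower complexity bound.

**AMS(MOS) subject classifications.** 65K05, 90C26, 90C60, 65G50

**1. Introduction.** Our subject is the cost of computing the point $x_*\in\mathbb R^n$, assumed to exist and be unique, at which

$$f_*\equiv f(x_*)=\min_{x\in\mathbb R^n}f(x).\tag{1}$$

The function $f$ is differentiable, and

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^n.\tag{2}$$

We start from $x_0=0$ and write $\varphi=f-f_*$ and $\Omega=\{x:f(x)\le f(x_0)\}$. The minimum is singular in the sense that, for some $\alpha>1$, $0<m\le M$, and all $x\in\Omega$,

$$\|\nabla f(x)\|\ge m\|x-x_*\|^\alpha,\tag{A1}$$

$$\|\nabla f(x)\|\le M\|x-x_*\|^\alpha.\tag{A2}$$

Under these hypotheses, Zhuzhunashvili and Tvalodze [12, Theorem 1] proved that the solution of $x'=-\nabla f(x)$, $x(0)=x_0$, satisfies

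$$\varphi(x(t))\le\Big[\varphi(x_0)^{\frac{1-\alpha}{1+\alpha}}+\frac{\alpha-1}{\alpha+1}\rho t\Big]^{\frac{1+\alpha}{1-\alpha}},\qquad \rho=m^2\Big(\frac{\alpha+1}M\Big)^{\frac{2\alpha}{\alpha+1}}.\tag{3}$$

The order in $t$ is exact for this trajectory [12, Remark 1], so the accuracy $\|x-x_*\|\le\varepsilon$ takes time $T$ of order $\varepsilon^{1-\alpha}$. The total error estimate for the numerical method of [12] contains the factor $e^{LT}$.

We ask for the best rate attainable by any method under the same hypotheses. An *evaluation* gives $f$ and $\nabla f$ at one point. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which, in every dimension, some method finds $x_*$ to within $\varepsilon$ for every $f$ satisfying (2), (A1), (A2). The method may know $\alpha,L,m,M$. If it is randomized, it must succeed with probability at least $1/2$.

Throughout,

$$X=\varepsilon^{1-\alpha},\qquad K=M/m.$$

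The letters $c,C$ denote positive constants depending only on $\alpha,L,m,M$. "Small $\varepsilon$" means $\varepsilon$ below a threshold depending only on these four numbers. Our main result is that, for small $\varepsilon$,

$$X\exp\Big(-\frac{1600\sqrt{\ln X}}{K}\Big)\le\mathcal N(\varepsilon)\le X\exp\Big(-\frac{\sqrt{\ln X}}{40K}\Big).\tag{4}$$

The right inequality holds for all $K\ge1$ (Theorem 1). The left one is proved for $K\ge6000\alpha$ (Theorem 2).

Estimate (3) rests on the Łojasiewicz inequality $\|\nabla f\|^2\ge\rho\varphi^{2\alpha/(\alpha+1)}$. If only this inequality on $\Omega$ and (2) are assumed, the order in (3) is optimal among deterministic first-order methods [7, Theorem 3.1]. By (4), the two-sided conditions (A1), (A2) allow a gain larger than any power of $\ln X$. When $K\ge6000\alpha$, they do not allow a gain of any power of $X$. Other related work is discussed in Section 5.

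**2. Estimates for an Extrapolated Descent Step.** We begin with the growth of $f$.

**Lemma 1.** *For $x\in\Omega$ and $r=\|x-x_*\|$,*

$$\frac m{\alpha+1}r^{\alpha+1}\le\varphi(x)\le\frac M{\alpha+1}r^{\alpha+1}.\tag{5}$$

*Proof.* Let $x'$ be the first point of the segment from $x_*$ to $x$ at which $f(x')=f(x)$. Then $[x_*,x']\subset\Omega$, and integrating (A2) over it gives the upper bound.

The steepest descent trajectory from $x$ stays in $\Omega$. Its distance $r(t)$ to $x_*$ has infimum zero, since otherwise (A1) would force $f\to-\infty$. Hence

$$\varphi(x)\ge\int_0^\infty\|\nabla f(x(t))\|\,\|x'(t)\|\,dt\ge\int_0^\infty m\,r(t)^\alpha|r'(t)|\,dt\ge\frac{m\,r^{\alpha+1}}{\alpha+1}.\qquad\square$$

Put $h=1/(10L)$, $h_j=2^jh$, and

$$\Phi_j(x,y)=f(y)-f(x)+\frac{\|y-x\|^2}{2h_j}.$$

Minimizing $\Phi_j(x,\cdot)$ would give an implicit Euler step of length $h_j$. We shall only make this function sufficiently negative.

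**Lemma 2.** *Let $0<a\le\|\nabla f(x)\|$, $e=\nabla f(x)/\|\nabla f(x)\|$, and $y=x-ha(e+\xi)$ with $\|\xi\|\le1/4$. Then $\Phi_0(x,y)\le-\frac38a^2h$.*

*Proof.* Let $d=e+\xi$. Since $(e,d)>0$, condition (2) gives

$$\frac{\Phi_0(x,y)}{a^2h}\le-(e,d)+\frac{\|d\|^2}2+\frac{\|d\|^2}{20}=-\frac12+\frac{\|\xi\|^2}2+\frac{\|d\|^2}{20}\le-\frac{25}{64}.\qquad\square$$

Inherent and round-off errors are described by an *error level* $\eta\ge0$:

- The computed gradient $\tilde g$ satisfies $\|\tilde g-\nabla f\|\le\eta$.
- The result of a gradient step is stored with error at most $h\eta$.
- Values of $f$, and the difference of the two sides of test (6) below, are computed with error at most $h\eta^2$.

The remaining operations are taken to be exact. For the reflection $2y-x$ this is the case in fixed-point arithmetic.

Fix $a>0$ and an integer $J\ge1$, and set

$$\delta=\frac1{10K\sqrt J},\qquad\Theta_j(\lambda)=\lambda(2-\delta)^j-a^2h_j\Big(\frac14-\frac j{8J}\Big)-\frac{a^2h}8.$$

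For $0\le j\le J$ and $\lambda\ge0$ we define a procedure $\Pi_j(x,\lambda)$. It returns a point $y$ and the number $k$ of gradient steps spent. The parameter $\lambda$ serves as the price of one step.

The procedure $\Pi_0(x,\lambda)$ returns $y=x-ha\tilde g(x)/\|\tilde g(x)\|$ (or $y=x$ if $\tilde g(x)=0$) and $k=1$.

The procedure $\Pi_{j+1}(x,\lambda)$ computes $(y_1,k_1)=\Pi_j(x,\lambda)$ and $z=2y_1-x$. If

$$\Phi_{j+1}(x,z)+\lambda k_1\le\Theta_{j+1}(\lambda)-\frac{a^2h}{16},\tag{6}$$

it returns $(z,k_1)$. Otherwise it computes $(y_2,k_2)=\Pi_j(y_1,(1-\delta)\lambda)$ and returns $(y_2,k_1+k_2)$.

**Lemma 3.** *Let $\eta\le a/16$, and let $a\le\|\nabla f\|\le3Ka$ on the closed ball with centre $x$ and radius $\frac54ah_j$. Then the point $y$ returned by $\Pi_j(x,\lambda)$ lies in this ball, and*

$$\Phi_j(x,y)+\lambda k\le\Theta_j(\lambda).\tag{7}$$

*Proof.* For $j=0$, the normalized computed gradient differs from $e$ by at most $2\eta/a$. With rounding included, $\|\xi\|\le3\eta/a<1/4$, and Lemma 2 applies.

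We pass from $j$ to $j+1$. The balls needed for the two inner calls lie in the given ball, and so do $z$ and $y_2$. If the computed test accepts $z$, then (7) holds because $h\eta^2\le a^2h/16$.

Suppose that it rejects $z$. Put

$$d=\|z-y_2\|,\qquad V=\Phi_{j+1}(x,y_2)+\lambda(k_1+k_2)-\Theta_{j+1}(\lambda).$$

The parallelogram law and the definition of $\Theta_j$ give

$$\Phi_{j+1}(x,y_2)=\Phi_j(x,y_1)+\Phi_j(y_1,y_2)-\frac{d^2}{4h_j},$$

$$\Theta_j(\lambda)+\Theta_j((1-\delta)\lambda)=\Theta_{j+1}(\lambda)-\frac{a^2h_j}{4J}-\frac{a^2h}8.$$

By the induction hypothesis,

$$V\le\delta\lambda k_2-\frac{d^2}{4h_j}-\frac{a^2h_j}{4J}-\frac{a^2h}8.$$

Rejection implies $\Phi_{j+1}(x,z)+\lambda k_1\ge\Theta_{j+1}(\lambda)-a^2h/8$. On the ball, $\Phi_{j+1}(x,\cdot)$ has Lipschitz constant at most $3Ka+\frac54a\le5Ka$. Therefore

$$\lambda k_2\le V+5Kad+\frac{a^2h}8.$$

Combining the last two displayed inequalities, we find

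$$(1-\delta)V\le5K\delta ad-\frac{d^2}{4h_j}-\frac{a^2h_j}{4J}\le25K^2\delta^2a^2h_j-\frac{a^2h_j}{4J}=0.\qquad\square$$

Now take $j=J$ and $\lambda=\lambda_a\equiv a^2h_J(2-\delta)^{-J}/16$. Under the hypotheses of Lemma 3 we have $f(x)-f(y)\le\frac{15}4Ka^2h_J$. Together with (7), this yields

$$f(x)-f(y)\ge\frac{a^2h_J}{16}+\frac{a^2h}8,\qquad k\le60K(2-\delta)^J.\tag{8}$$

Thus a decrease comparable to that of $2^J$ gradient steps costs only $O((2-\delta)^J)$ of them.

**3. The Algorithm and Its Total Error.** Given a small $\varepsilon$, put $J=\lfloor\frac14\log_2X\rfloor$ and $i_0=\lceil X^{3/4}\rceil$. For $i=0,1,\dots$, stop and return $x_i$ if

$$\|\tilde g(x_i)\|\le m\varepsilon^\alpha/2.\tag{9}$$

Otherwise proceed as follows.

1. If $i<i_0$, put $x_{i+1}=x_i-h\tilde g(x_i)$.
2. If $i\ge i_0$, run $\Pi_J(x_i,\lambda_a)$ for each trial value $a=2^{-l}\|\tilde g(x_i)\|$, where $l\ge0$ is an integer and $2^l\le3K$. Abandon any run that would need more than $60K(2-\delta)^J$ gradient steps. Let $x_{i+1}$ be the returned point with the least computed value of $f$.

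**Theorem 1.** *Let (2), (A1), (A2) hold, let $\varepsilon$ be small, and let $\eta\le m\varepsilon^\alpha/(100K)$. In any dimension, the algorithm returns a point $\tilde x\in\Omega$ with $\|\tilde x-x_*\|\le\varepsilon$ after at most*

$$X\exp\Big(-\frac{\sqrt{\ln X}}{40K}\Big)\tag{10}$$

*evaluations.*

*Proof.* We show by induction that every iteration is well defined and decreases $f$, so that $x_i\in\Omega$. Then (9) and (A1) imply the required accuracy.

Let $r_i=\|x_i-x_*\|$, $\beta=(\alpha-1)/(\alpha+1)$, and $Z_i=\varphi(x_i)^{-\beta}$. By (5), $\varphi(x_i)^{1+\beta}$ lies between $cr_i^{2\alpha}$ and $Cr_i^{2\alpha}$. Convexity of $u\mapsto u^{-\beta}$ therefore gives, for $t>0$,

$$f(x_i)-f(x_{i+1})\ge t\,r_i^{2\alpha}\quad\Longrightarrow\quad Z_{i+1}\ge Z_i+ct.\tag{11}$$

Suppose that (9) fails at $x_i$. Then $\eta\le\|\tilde g(x_i)\|/(50K)$, so

$$0.98\|\tilde g(x_i)\|\le\|\nabla f(x_i)\|\le1.02\|\tilde g(x_i)\|.$$

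It follows that $r_i\ge c\varepsilon$ and $Z_i\le CX$. Also, every trial value satisfies $a\ge16\eta$.

If $i<i_0$, Lemma 2 applies with $a=\|\nabla f(x_i)\|$. By (A1) and (11), $Z_{i+1}\ge Z_i+c$.

If $i\ge i_0$, we consequently have $Z_i-Z_0\ge cX^{3/4}$, and hence $r_i^{\alpha-1}\le CX^{-3/4}$. Convexity of $u\mapsto u^{-1/\beta}$ also gives

$$f(x_0)-f(x_i)\ge\beta^{-1}\varphi(x_i)^{1+\beta}(Z_i-Z_0)\ge c\,r_i^{2\alpha}X^{3/4}.$$

Consider the ball about $x_i$ of radius $\varrho=mr_i^\alpha h_J$. We have $\varrho/r_i\le CX^{-1/2}$, and on this ball

$$f-f(x_i)\le Mr_i^\alpha\varrho+L\varrho^2/2\le Cr_i^{2\alpha}X^{1/2}.$$

For small $\varepsilon$ the ball therefore lies in $\Omega$, and on it $0.8mr_i^\alpha\le\|\nabla f\|\le1.2Mr_i^\alpha$.

Since $\|\tilde g(x_i)\|>0.8mr_i^\alpha$ and $\|\tilde g(x_i)\|/(3K)<0.4mr_i^\alpha$, some trial value $a$ belongs to $[0.4mr_i^\alpha,\,0.8mr_i^\alpha]$. It satisfies the hypotheses of Lemma 3, so by (8) its run is not abandoned. Selecting by computed values loses at most $2h\eta^2\le a^2h/8$. Thus

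$$f(x_i)-f(x_{i+1})\ge m^2r_i^{2\alpha}h_J/100,\qquad Z_{i+1}\ge Z_i+c\,2^J.$$

There are therefore at most $CX2^{-J}$ iterations with $i\ge i_0$.

Calls on the same level of the recursion use disjoint nonempty sets of gradient steps. Hence a run with $k$ steps makes at most $Jk$ tests, each needing two values of $f$. The total number of evaluations is at most

$$CX^{3/4}+CJX(1-\delta/2)^J\le CX^{3/4}+CJX\exp\Big(-\frac{\sqrt J}{20K}\Big).$$

For small $\varepsilon$ we have $\sqrt J\ge0.6\sqrt{\ln X}$, and the last expression does not exceed (10). $\square$

**Corollary 1.** *Let (2), (A1), (A2) hold. Let $N$ be sufficiently large and $\eta$ sufficiently small, in terms of $\alpha,L,m,M$. Then $N$ evaluations suffice to obtain $\tilde x\in\Omega$ with total error*

$$\|\tilde x-x_*\|\le N^{-\frac1{\alpha-1}}\exp\Big(-\frac{\sqrt{\ln N}}{40K(\alpha-1)}\Big)+\Big(\frac{100K\eta}m\Big)^{1/\alpha}.\tag{12}$$

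*Proof.* Take the right side as $\varepsilon$. Then $X\le X_1\equiv N\exp(\sqrt{\ln N}/(40K))$. Expression (10) increases for $X\ge e$, and its value at $X_1$ is at most $N$. $\square$

**Remark 1.** For $\eta=0$, (5) and (12) give

$$\varphi(\tilde x)\le\frac M{\alpha+1}\Big[N\exp\Big(\frac{\sqrt{\ln N}}{40K}\Big)\Big]^{\frac{1+\alpha}{1-\alpha}},$$

which is of smaller order than (3) at $t=Nh$. For $\eta>0$, the contribution of inherent and round-off errors in (12) does not grow with $N$. Unlike the method of [12], ours uses values of $f$ and does not approximate the trajectory $x(t)$.

**4. A Lower Bound for Arbitrary Methods.** We shall build a function whose variables can be discovered only one at a time. The main difficulty is to keep the norm of its gradient between two fixed constants.

Fix integers $N\ge2$ and $P\ge1$, write $u_+=\max\{u,0\}$, and put

$$S_p=2^{p+4}\quad(1\le p\le P),\qquad\Lambda=S_PN,\qquad\frac1\gamma=14+\frac{8\sqrt{\ln(8\Lambda)}}P.$$

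For $b\in[0,\infty)^P$ let $q_p=\sum_{l\ge p}b_l/S_l$, with $q_{P+1}=0$. Let $\mathcal B$ be the compact set of those $b$ for which $q_1\le N$. On this set $|b|\equiv\sum_pb_p\le\Lambda$.

For $b\in\mathcal B$ and $t\in[0,N]$ define

$$W_p(t)=\min\{b_p,\,S_p(q_p-t)_+\},\qquad T=\sum_pW_p,\qquad R=\sum_{p:\,b_p>0}\Big(W_p^2+\frac{PW_p^3}{b_p}\Big).$$

If a mass $b_p$ is spread over $[q_{p+1},q_p]$ with density $S_p$, then $W_p(t)$ is the part lying to the right of $t$. All these functions are Lipschitz and nonincreasing in $t$, and vanish at $t=N$. The numbers

$$\mu_j(b)=R(j-1)-R(j)\ge0,\qquad1\le j\le N,$$

depend continuously on $b$.

We record three properties. First, for each $t$ at most one index $p$ has $0<W_p(t)<b_p$. Over the indices with $W_p(t)=b_p$ we have $(\sum b_p)^2\le P\sum b_p^2$. Hence

$$T^2\le2R.\tag{13}$$

Next, for an integer $k\in[0,N]$ define the *truncation* $\hat b\in\mathcal B$ by $\hat b_p=b_p-W_p(k)$. Then $\hat q_p=\min\{q_p,k\}$. For $t\le k$ we have $\hat W_p(t)=W_p(t)-W_p(k)$, so $\hat W_p(t)^2+W_p(k)^2\le W_p(t)^2$. The ratios $\hat W_p(t)/\hat b_p$ and $W_p(k)/b_p$, when defined, are both at most $W_p(t)/b_p$. It follows that

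$$\hat R(t)\le R(t)-R(k)\quad(t\le k),\qquad\hat R(t)=0\quad(t\ge k).\tag{14}$$

Finally, if $1\le k\le q_1$, then $\hat T(k-1)\ge S_1=32$. By (13) and (14),

$$\mu_k(b)\ge512\qquad(1\le k\le q_1).\tag{15}$$

Let $\mathcal W=\{w\in\mathbb R^N:0\le w_1\le\dots\le w_N\le1\}$.

**Lemma 4.** *Let $v\in\mathcal W$, let $b$ maximize $|b|-\sum_jv_j\mu_j(b)$ over $\mathcal B$, and put $E=\sum_jv_j^2\mu_j(b)$. Then*

(i) *$v_{k+1}^2R(k)\le2$ for every integer $0\le k<N$;*

(ii) *$E\ge\gamma^2$ if $q_1<N$.*

*Proof.* Put $v_0=0$ and $v(t)=v_j$ on $(j-1,j]$. For a nonincreasing Lipschitz function $Y$ with $Y(N)=0$, summation by parts gives

$$I_v(Y)\equiv\int_0^Nv(t)|Y'(t)|\,dt=\sum_{j=1}^N(v_j-v_{j-1})Y(j-1).$$

The last expression is linear and monotone in $Y$. In this notation $\sum_jv_j\mu_j=I_v(R)$ and $E=I_{v^2}(R)$.

(i) Compare $b$ with its truncation at $k$. By (14), optimality and (13),

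$$v_{k+1}R(k)\le I_v(R)-I_v(\hat R)\le|b|-|\hat b|=T(k)\le\sqrt{2R(k)}.$$

(ii) Increase every $b_p$ by a small $\tau>0$. The new point belongs to $\mathcal B$. Each $S_pq_p$, and hence each $W_p(t)$, grows by at most $2\tau$. Thus $R$ grows by at most

$$\tau(4T+6PV)+O(\tau^2),\qquad V=\sum_{p:\,b_p>0}W_p^2/b_p.$$

An index with $b_p=0$ contributes only at most $(1+P)\tau^2$ here. Optimality implies

$$P\le4I_v(T)+6PI_v(V).\tag{16}$$

By the Cauchy–Schwarz inequality, with sums taken over $b_p>0$,

$$I_v(V)\le\Big(\sum_p\int v^2\,\frac{3PW_p^2}{b_p}|W_p'|\Big)^{1/2}\Big(\sum_p\int\frac{4|W_p'|}{3Pb_p}\Big)^{1/2}\le\sqrt{4E/3}.$$

By (13), $\int v^2T|T'|=\frac12I_{v^2}(T^2)\le E$. Since $v\le1$ and $T(0)\le\Lambda$,

$$I_v(T)\le\frac18+\Big(\int v^2T|T'|\Big)^{1/2}\Big(\int_{T>1/8}\frac{|T'|}T\Big)^{1/2}\le\frac18+\sqrt{E\ln(8\Lambda)}.$$

Substitution in (16) gives $P/2\le\big(7P+4\sqrt{\ln(8\Lambda)}\big)\sqrt E$, that is, $\sqrt E\ge\gamma$. $\square$

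For $w\in\mathcal W$ and $y\in\mathbb R^N$ define

$$\ell(w;b,s)=|b|-\sum_j\frac{w_j\,\mu_j(b)}{1+sw_j}-4(s-1),\qquad\psi(w)=\max_{b\in\mathcal B,\ 1\le s\le1+\Lambda}\ell(w;b,s),$$

$$G(y)=\min_{w\in\mathcal W}\Big\{\psi(w)+\sum_jw_j(y_j)_+^2\Big\}.\tag{17}$$

The maximization in $b$ will bound $\|\nabla G\|$ from below, and the maximization in $s$ will bound it from above.

**Lemma 5.** *We have $0\le G\le\Lambda$. The gradient $\nabla G$ exists, has nonnegative components, has norm at most $4$, and has Lipschitz constant at most $6$. Moreover, $\|\nabla G(y)\|\ge\gamma$ whenever*

$$y_1\ge1,\qquad y_N\le5,\qquad y_{k+1}\ge1\ \text{ for every }k<N\text{ with }y_k>5.\tag{18}$$

*Proof.* Since $\ell(w;0,1)=0$, we have $0\le\psi\le\Lambda$. Hence $0\le G\le\psi(0)\le\Lambda$.

*Optimality conditions.* Fix $y$, put $u_j=(y_j)_+$, and let $w$ attain the minimum in (17). Call $(b,s)$ *active* if it attains $\psi(w)$. For an active pair, Lemma 4 applies with $v_j=w_j/(1+sw_j)$. Also $s\le1+\Lambda/4$ and $\partial\ell/\partial s=E-4$. Therefore

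$$E\le4,\qquad\text{with }E=4\text{ if }s>1.\tag{19}$$

The functions $\ell$ and $\nabla_w\ell$ are jointly continuous, and $(b,s)$ ranges over a compact set. By Danskin's theorem [2], each directional derivative of $\psi$ is the maximum of the corresponding derivatives of $\ell$ over the active pairs. Apply the minimax theorem to $\mathcal W$ and the convex hull of the active gradients. Since $w$ is a minimizer, we obtain an average $\langle\cdot\rangle$ over finitely many active pairs such that

$$\sum_j(u_j^2-\nu_j)(w_j'-w_j)\ge0\quad\text{for all }w'\in\mathcal W,\qquad\nu_j=\Big\langle\frac{\mu_j(b)}{(1+sw_j)^2}\Big\rangle.\tag{20}$$

*Smoothness.* Let $w'$ attain the minimum for another point $y'$. Put $u'_j=(y'_j)_+$ and $\Delta=w'-w$. Since $s/(1+sw_j')\ge1/2$,

$$\frac{w_j'}{1+sw_j'}-\frac{w_j}{1+sw_j}=\frac1{(1+sw_j)^2}\Big(\Delta_j-\frac{s\Delta_j^2}{1+sw_j'}\Big)\le\frac{\Delta_j-\Delta_j^2/2}{(1+sw_j)^2}.$$

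The function $(t+t')/2-(t'-t)^2/4$ is nondecreasing in each argument on $[0,1]^2$ and takes values in $[0,1]$. So the vector with components $w_j+\frac12(\Delta_j-\Delta_j^2/2)$ belongs to $\mathcal W$. Using it in (20), together with $\psi(w')\ge\langle\ell(w';b,s)\rangle$, we get

$$\psi(w')-\psi(w)\ge-\sum_j\nu_j(\Delta_j-\Delta_j^2/2)\ge-\sum_ju_j^2(\Delta_j-\Delta_j^2/2).$$

With $d=u'-u$, this gives

$$0\ge G(y')-G(y)-\sum_jw_j(u_j'^2-u_j^2)\ge\sum_j\Big[\Delta_j(2u_jd_j+d_j^2)+\frac{u_j^2\Delta_j^2}2\Big]\ge-3\|d\|^2.$$

The first inequality holds because $w$ is admissible in (17) for $y'$. We also have $\|d\|\le\|y'-y\|$ and $0\le u_j'^2-u_j^2-2u_j(y_j'-y_j)\le(y_j'-y_j)^2$. Consequently,

$$\Big|G(y')-G(y)-\sum_j2w_ju_j(y_j'-y_j)\Big|\le3\|y'-y\|^2.$$

Thus $\partial_jG(y)=2w_ju_j\ge0$. Since this two-sided bound holds for all $y,y'$, the gradient has Lipschitz constant at most $6$.

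*Upper bound.* Take $w_j'=w_j-w_j^2/2$ in (20). By (19),

$$\tfrac14\|\nabla G(y)\|^2=\sum_jw_j^2u_j^2\le\sum_jw_j^2\nu_j=\langle E\rangle\le4.$$

*Lower bound.* Assume (18), and let $k$ be the number of indices with $w_j<1$. If $k<N$ and $y_{k+1}\ge1$, then $\partial_{k+1}G(y)\ge2$ and we are done. Otherwise (18) shows that $k\ge1$ and $y_k\le5$.

Two small variations of $w$ are admissible in (20). We may increase $w_k$ alone, or increase each $w_j$ with $j\le k$ by $\tau w_j^2$. They give, respectively,

$$\nu_k\le u_k^2\le25,\qquad\sum_{j\le k}w_j^2u_j^2\ge\langle E_k\rangle,\quad\text{where }E_k=\sum_{j\le k}v_j^2\mu_j(b).$$

There are three kinds of active pairs.

- If $s>1$, then $E=4$. As $v_j$ is constant for $j>k$, Lemma 4(i) gives $E_k=4-v_{k+1}^2R(k)\ge2$ when $k<N$. When $k=N$, we have $E_k=4$.
- If $s=1$ and $q_1<k$, then $E_k=E\ge\gamma^2$ by Lemma 4(ii).
- If $s=1$ and $q_1\ge k$, then $\mu_k/(1+w_k)^2\ge128$ by (15). Such pairs have total weight at most $25/128<1/4$.

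Hence $\langle E_k\rangle\ge\frac34\gamma^2$, and $\|\nabla G(y)\|^2\ge3\gamma^2$. $\square$

We now link the variables into a chain. Fix a nondecreasing $C^2$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$, and $\sigma'\le2$. Put $\theta(t)=\int_0^t\min\{1,\tau_+\}\,d\tau$ and $A=\Lambda/\gamma$. For $z\in\mathbb R^N$, with the convention $z_0=2$, let

$$y_j(z)=z_j-1+4\sigma(z_{j-1}),$$

$$H(z)=\gamma^{-1}G(y(z))-A-\theta\big(\operatorname{dist}(z,[-1,\infty)^N)\big),$$

$$F(z)=\big(1-\sigma(z_N/A)\big)H(z)+\theta(z_N-1)+3/2.$$

**Lemma 6.** *The function $F$ has the following properties.*

(a) *$F(z)\le\max\{z_N,2\}$ and $F(0)\ge-A$. If $z_N\ge2A$, then $F(z)=z_N$.*

(b) *$1\le\|\nabla F(z)\|\le36/\gamma+4+2\|z\|/A$ for all $z$.*

(c) *On a ball $\|z\|\le\varrho A$, both $|F|/A$ and the Lipschitz constant of $\nabla F$ are bounded in terms of $\varrho$ and an upper bound for $1/\gamma$.*

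(d) *For $1\le t<N$, we have $F(z)=F(z_1,\dots,z_t,0,\dots,0)$ on the open set where $|z_j|<1$ for all $j\ge t$.*

*Proof.* We have $-A-\|z\|\le H\le0$, which gives (a).

The Jacobian of $y(z)$ is the identity plus a subdiagonal matrix with entries in $[0,8]$. Its norm is at most $9$, and its Lipschitz constant is at most $4\max|\sigma''|$.

The function $\theta(\operatorname{dist})$ is the Moreau envelope of the distance to a convex set. Its gradient has Lipschitz constant $1$ and norm $\min\{1,\operatorname{dist}\}$, and here its components are nonpositive.

It follows that both parts of $\nabla H$ have nonnegative components, and $\|\nabla H\|\le36/\gamma+1$. In the formula

$$\nabla F=\big(1-\sigma(z_N/A)\big)\nabla H+\Big(\theta'(z_N-1)-\frac{\sigma'(z_N/A)}AH\Big)e_N$$

every term has nonnegative components. The formula gives (c) and the upper bound in (b).

For the lower bound, if $z_N\ge2$ then $\partial_NF\ge1$. Let $z_N<2$, so that $\sigma(z_N/A)=0$. If some $z_j\le-2$, the distance term contributes a vector of norm $1$. Otherwise $y(z)$ satisfies (18). Indeed, $y_1=z_1+3>1$ and $y_N<5$, while $y_k>5$ implies $z_k>2$ and hence $y_{k+1}=z_{k+1}+3>1$. Since $\nabla F\ge\gamma^{-1}(\nabla G)(y(z))$ componentwise, Lemma 5 completes (b).

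In (d), $y_j(z)<0$ for all $j>t$, and $G$ depends only on the positive parts of its arguments. The coordinates $z_j$ with $j>t$ do not affect the distance term either. Finally, $\sigma(z_N/A)=\theta(z_N-1)=0$. $\square$

**Theorem 2.** *Let $K\ge6000\alpha$, let $\varepsilon$ be small, and let $n\ge X^4$. Consider any deterministic or randomized method on $\mathbb R^n$ that makes at most*

$$X\exp\Big(-\frac{1600\sqrt{\ln X}}K\Big)\tag{21}$$

*exact evaluations. There is a function $f$ with a unique minimizer $x_*$, satisfying (2), (A1), (A2), for which the output of the method is farther than $\varepsilon$ from $x_*$ with probability at least $3/4$.*

*Proof. Parameters.* Take

$$P=\Big\lceil\frac{2304\sqrt{\ln X}}K\Big\rceil,\qquad N=\lfloor c_12^{-P}X\rfloor,\qquad D=600\alpha^2A.$$

The constant $c_1\in(0,2^{-7}]$ will be fixed below, and the constants $C$ in this proof do not depend on it. Since $2304\ln2<1598$, the number $N-1$ exceeds (21) for small $\varepsilon$. Also $8\Lambda\le X$, whence

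$$\frac1\gamma\le14+\frac K{288},\qquad\frac{36}\gamma+4+120\alpha\le\frac K8+628\alpha\le\frac K4,\qquad D\le Cc_1X.\tag{22}$$

*The function.* Let $U$ be an $n\times N$ matrix with orthonormal columns $U_1,\dots,U_N$. Put $z=U^{\mathsf T}x$, $\bar x=DU_N$, and

$$Q(x)=\|x\|^2+D^2-2D\Big(1-\sigma\Big(\frac{\|x\|}{3D}\Big)\Big)F(z).$$

The number $Q(0)$ does not depend on $U$ and is at most $D^2+2AD$. Lemma 6(a) gives three cases.

1. If $\|x\|\ge3D$, then $Q(x)\ge(\|x\|-D)^2>Q(0)$.
2. If $\|x\|<3D$ and $z_N>2A$, then $Q(x)=\|x-\bar x\|^2$.
3. If $\|x\|<3D$ and $z_N\le2A$, then $Q(x)\ge\|x\|^2+D^2-4AD>0$.

Therefore

$$f_1(x)=\frac12\int_0^{Q(x)}\min\{t,Q(0)\}^{\frac{\alpha-1}2}\,dt$$

has the unique minimizer $\bar x$ and the initial level set $\Omega_1=\{Q\le Q(0)\}$. We claim that

$$\frac12\|x-\bar x\|^\alpha\le\|\nabla f_1(x)\|\le\frac K2\|x-\bar x\|^\alpha,\qquad x\in\Omega_1.\tag{23}$$

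Case 1 does not occur in $\Omega_1$. In case 2, $\|\nabla f_1(x)\|=\|x-\bar x\|^\alpha$.

In case 3, $x\in\Omega_1$ implies $\|x\|^2\le6AD$, that is, $\|x\|\le D/(10\alpha)=60\alpha A$. Both $\sqrt Q/D$ and $\|x-\bar x\|/D$ then differ from $1$ by at most $1/(10\alpha)$. Their powers with exponents in $[0,\alpha]$ lie in $[0.9,1.11]$. By Lemma 6(b) and (22), the vector $\frac12\nabla Q=x-DU\nabla F(z)$ has norm between $0.9D$ and $(K/4+0.1)D$. Since $\nabla f_1=\frac12Q^{(\alpha-1)/2}\nabla Q$ on $\Omega_1$, (23) follows.

The term of $Q$ containing $F$ vanishes for $\|x\|\ge6D$. By Lemma 6(b),(c), $\nabla Q$ has Lipschitz constant at most $CD$ on $\mathbb R^n$. We have also just seen that $\|\nabla Q\|^2\le CQ$ on $\Omega_1$. The map

$$\nabla f_1=\tfrac12\min\{Q,Q(0)\}^{\frac{\alpha-1}2}\nabla Q$$

is locally Lipschitz, including near $\bar x$ by case 2. These bounds show that its derivative has norm at most $CD^\alpha$ almost everywhere. So $CD^\alpha$ is a global Lipschitz constant for $\nabla f_1$.

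Now put $\kappa=2\varepsilon/D$ and

$$f(x)=2m\kappa^{\alpha+1}f_1(x/\kappa),\qquad x_*=\kappa\bar x.$$

By (23), $f$ satisfies (A1) and (A2). The Lipschitz constant of $\nabla f$ is at most $C\kappa^{\alpha-1}D^\alpha\le CD/X\le Cc_1$. We fix $c_1$ so small that (2) holds and $D\le X$.

*The information available to the method.* After rescaling, we may suppose that the method evaluates $f_1$ at $x^1,\dots,x^{N-1}$ and outputs $x^N$. It fails if $\|x^N-\bar x\|>D/2$.

Choose $U$ uniformly at random. Consider an auxiliary run in which the $t$-th evaluation is answered with $F(z)$ replaced by $F(z_1,\dots,z_t,0,\dots,0)$. In this run, $x^t$ depends only on $U_1,\dots,U_{t-1}$ and on the method's own randomness.

Given these, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. By Chebyshev's inequality,

$$\Pr\big\{\|x^t\|\le6D,\ |(U_j,x^t)|\ge1\big\}\le\frac{36D^2}{n-N}.$$

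There are at most $N^2$ pairs $t\le j$. Since $N\le X/256$, $D\le X$ and $n\ge X^4$, with probability at least $3/4$ none of these events occurs.

In that case every auxiliary answer is the true one. This follows from Lemma 6(d) if $\|x^t\|\le6D$, and from the cutoff in $Q$ otherwise. By induction on $t$, the auxiliary run coincides with the true run. Its output satisfies either $\|x^N\|>6D$ or $|(U_N,x^N)|<1$. In both cases $\|x^N-\bar x\|>D-1>D/2$.

Averaging over $U$, we obtain a fixed matrix for which the method fails with probability at least $3/4$. $\square$

Theorems 1 and 2 together prove (4).

**Remark 2.** The function in Theorem 2 depends on $\varepsilon$ and has $\|x_0-x_*\|=2\varepsilon$. Thus the cost (21) may be needed merely to halve the distance to the minimizer.

**5. Concluding Remarks.** Rates better than (3) are known under additional structure. Examples are convexity with a growth condition [10], and higher smoothness with fourth-order growth [3]. Theorem 1 needs neither.

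The closest lower bounds known to us are those of Yue, Fang and Lin [11] under the Polyak–Łojasiewicz inequality, and of Masiha, Kiyavash and Thiran [7] under its degenerate version. Their classes do not impose (A2). Theorem 1 shows that the bound of [7] does not carry over to the class (2), (A1), (A2). For $K\ge6000\alpha$, Theorem 2 gives the bound that replaces it.

Several ingredients come from earlier work. The upper bound in (5) and the use of the quantity $\varphi^{(1-\alpha)/(1+\alpha)}$ follow [12]. The trial point $2y-x$ is the pattern move of Hooke and Jeeves [4]. Charging the bending of a path against its length over dyadic scales is familiar from Jones [5]. Chains of variables hidden by a rotation are a standard tool for lower bounds; see [1,9]. Kornowski and Shamir [6] hide a direction of descent inside a radial function. Minima of quadratic forms over ordered weights, as in (17), occur in the wedge penalty of [8]. To our knowledge, the function $G$ of Lemmas 4 and 5 and the two-sided estimate (4) are new.

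We have not optimized the numerical constants, and the results are asymptotic in $\varepsilon$. The lower bound says nothing about a fixed dimension. We also do not claim it under the additional condition $(\nabla f(x),x-x_*)\ge\mu\|\nabla f(x)\|^2$, which appears in [12] but is not used for (3). Whether the left inequality in (4) has an analogue for every $K>1$ remains open.

## REFERENCES

1. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, *Math. Programming*, 184(2020), 71–120.
2. J. M. Danskin. The theory of max-min, with applications, *SIAM J. Appl. Math.*, 14(1966), 641–664.
3. D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, *arXiv:2409.19791*, 2024.
4. R. Hooke, T. A. Jeeves. "Direct search" solution of numerical and statistical problems, *J. ACM*, 8(1961), 212–229.
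5. P. W. Jones. Rectifiable sets and the traveling salesman problem, *Invent. Math.*, 102(1990), 1–15.
6. G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization, *arXiv:2104.06763*, 2021.
7. S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions, *arXiv:2606.28278*, 2026.
8. C. A. Micchelli, J. M. Morales, M. Pontil. Regularizers for structured sparsity, *arXiv:1010.0556*, 2010.
9. A. S. Nemirovski, D. B. Yudin. Problem complexity and method efficiency in optimization, *Wiley*, New York, 1983.
10. V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration, *SIAM J. Optim.*, 30(2020), 262–289.
11. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions, *arXiv:2212.13551*, 2022.
12. A. Zhuzhunashvili, Y. Tvalodze. Numerical solution of some singular unconstrained minimization problems.
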